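# The Price of Long-Lived News in Fake News Detection via Crowd Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschiatschek et al. (2018) proposed a model in which a platform learns how accurately its users flag fake news while sending a few news per epoch to an expert. For a simplified variant, where every news loses its value after one epoch, they state a Bayesian regret bound of order $\sqrt{T\log T}$ against greedy selection with the true parameters. We show that no algorithm has such a guarantee in the full model, where news can stay relevant for many epochs.

We take the worst case over spreads fixed in advance and over independent, possibly user-specific, priors. The numbers of users, news per epoch and reviews per epoch are bounded, and the rate of fake news is bounded away from 0 and 1. If this rate must also be learned, the optimal Bayesian regret is $\Theta(T^{5/7})$. If it is known exactly, the optimal regret lies between $\Omega(T^{7/10})$ and $O(T^{5/7})$. If the whole spread is revealed beforehand, it is $\Theta(T^{2/3})$. The lower bounds use 15 users and one review per epoch. The upper bounds come from posterior sampling that draws each parameter only once.

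## 1 Introduction

A social network can have only a small part of its news checked by experts. Users' flags indicate which news to check, but their reliability is initially unknown. Tschiatschek et al. [14] cast this as an online learning problem. Their benchmark, Opt, knows the users' parameters and reviews the news with the largest expected number of exposures prevented. Their algorithm, Detective, replaces the true parameters by random samples.

**Short-lived and long-lived news.** In the protocol and experiments of [14], unreviewed news remain available, keep spreading and collect more flags. The regret theorem of [14] assumes instead that a news is worthless after its first epoch. We ask what can be guaranteed without this assumption.

### 1.1 Why long-lived news are harder

Two effects appear. First, the platform must decide which news to review now and which to keep for later. The right choice depends on whether the expert will later have spare time. Changing one user's flagging probability by $\delta$ changes the later workload by about $\delta T$, and this can reverse the right choice for $\delta T$ earlier news.

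Second, blocking hides information. A blocked news never reaches the users further downstream, so they see few fake news. To learn how they respond to fake news, the platform must either let fake news pass or review many true ones.

### 1.2 Our Contributions

Let $\omega$ be the probability that a news is fake. We prove the following bounds on the Bayesian regret against Opt, in the worst case over spreads and independent priors.

| Knowledge of the algorithm | Lower bound | Upper bound |
|---|---|---|
| Future spread and $\omega$ unknown | $\Omega(T^{5/7})$ | $O(T^{5/7})$ |
| Future spread unknown, $\omega$ known | $\Omega(T^{7/10})$ | $O(T^{5/7})$ |
| Future spread known, $\omega$ known or not | $\Omega(T^{2/3})$ | $O(T^{2/3})$ |

- The lower bounds (Theorem 1) hold for every algorithm, with 15 users, at most 10 news per epoch and one review per epoch. The instances have news that live for $\Theta(T)$ epochs, and user-specific priors that depend on $T$. In the first row, $\omega$ is uncertain by only $O(T^{-3/7})$.
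- The upper bounds (Theorem 2) hold for every spread and every independent prior that keeps $\omega$ away from 0 and 1. They are polynomial in the numbers of users, news and reviews, and have no logarithmic factors.
- Independence is needed. With a dependent prior, every algorithm can be forced to have linear regret (Proposition 1).

The exponents in the first and third rows are tight. We do not close the gap in the second row.

## 2 Related Work

**Closest results.** We use the protocol, benchmark and regret of [14], but none of its results. We allow each user an individual prior, whereas Detective uses a shared one. We also allow a prior on $\omega$. To our knowledge, the regret in the full protocol has not been bounded before. Kim et al. [7] schedule fact checks in continuous time, treating all users as equally reliable.

**Posterior sampling.** Neu et al. [12] prove $\tilde O(\sqrt T)$ Bayesian regret for logistic contextual bandits, where no option carries over to the next round. Jung et al. [5] obtain this rate for non-episodic restless bandits with well-defined long-run average rewards. Our model has arbitrary arrivals and an unbounded backlog.

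**Content moderation and scheduling.** Lykouris and Weng [11] obtain $\tilde O(\sqrt T)$ regret against a fluid benchmark, for a review queue with finitely many job types that are fixed on arrival. Gocmen et al. [4] show, for a known model of views, that ranking by expected remaining views is suboptimal. They design a better index from a capacity price.

The exponent $2/3$ is known in other scheduling problems. Chawla et al. [2] obtain it for unknown job lengths, with a lower bound derived from bandits with switching costs. Lee and Vojnović [10] obtain it, as a function of service time, for unknown holding costs. Our larger exponents come from the effect of blocking on what can be observed.

**Techniques.** Our lower bounds combine linear programming duality with the Bretagnolle–Huber inequality [1]. Our upper bounds use the fact that a posterior sample has the law of the true parameter, as in [13], and a telescoping argument in the style of the simulation lemma [8]. Lemma 4 is a stochastic version of the deletion argument for greedy matching [6].

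## 3 The Model

### 3.1 News Generation and Spread

There are $n$ users and $T$ epochs, and at most $M$ news are born per epoch. A *spread* specifies the birth epoch of each news $a$. It also specifies the increasing sets $\pi^t(a)$ of users that $a$ reaches by the end of epoch $t$ if it is not blocked. The spread is fixed in advance, independently of parameters, labels and flags. The *value* of $a$ is

$$\mathrm{val}^t(a)=|\pi^\infty(a)|-|\pi^t(a)|\le n .$$

### 3.2 Users' Flags

Each news is fake with probability $\omega$ and true otherwise. User $u$ flags a fake news with probability $p_u$ and a true news with probability $q_u$. Different news are independent, and responses to one news are independent given its label, as in [3]. A user with $p_u=q_u=0$ is *silent*.

The parameter $\theta=(\omega,(p_u,q_u)_u)$ is drawn from a known prior. The prior is *independent* if $\omega$ and the $n$ pairs $(p_u,q_u)$ are mutually independent. A point mass on $\omega$ corresponds to a known rate.

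### 3.3 Selecting News

At the end of epoch $t$, the algorithm sends a set $S^t$ of at most $k$ unreviewed news to the expert and learns their labels. Those found fake are blocked. All other news continue to spread.

An *agnostic* algorithm knows $n,M,k,T$ and the prior. It observes the expert's labels, and the exposures, flags and current values of unblocked news. This is the setting of [14]. An *informed* algorithm is also given the entire spread at the start.

### 3.4 Objective

The *score* $W^t(a)$ is $\mathrm{val}^t(a)$ times the probability, under $\theta$, that $a$ is fake given its responses so far. The utility of an algorithm is

$$\mathrm{Util}=\mathbb E\sum_{t\le T}\sum_{a\in S^t}\mathbf 1\{a\text{ is fake}\}\,\mathrm{val}^t(a)=\mathbb E\sum_{t\le T}\sum_{a\in S^t}W^t(a). \tag{1}$$

The second equality follows by conditioning on $\theta$ and the history. It also holds for each fixed $\theta$.

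The rule TopX reviews the $k$ available news of highest score, breaking ties by a fixed order. Opt runs TopX with the true $\theta$. The Bayesian regret is $\mathrm{Util}(\mathrm{Opt})-\mathrm{Util}(\mathrm{Algo})$, where the expectations include the prior.

## 4 Our Lower Bounds

Throughout this section, $k=1$. Exposures to silent users let us lower a value at chosen times without revealing anything.

### 4.1 Dependent Users

As a warm-up, we isolate the first effect from Section 1.1.

**Proposition 1.** *For all large $T$ there are a spread, with $n$ and $M$ bounded, and a two-point prior with $\omega=1/2$, on which every informed algorithm has regret $\Omega(T)$.*

*Proof.* Users $u_A$ and $u_B$ flag every fake news. In the *heavy* world, $(q_{u_A},q_{u_B})=(0,T^{-3})$ and a third user $w$ flags exactly the fake news. In the *light* world, these two probabilities are swapped and $w$ is silent. The worlds are equally likely.

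There are three phases of $K=\lfloor T/3\rfloor$ epochs. In each epoch of the first phase, two new news are shown to $u_A$ and two to $u_B$. Call the flagged ones A news and B news. The news shown to $u_A$ have values $5,5,0$ in the three phases, and those shown to $u_B$ have values $5,1,1$. In each epoch of the second phase, four new news are shown to $w$. They have value 6 until that phase ends, and 0 afterwards.

In the heavy world, Opt spends the three phases on A news, news flagged by $w$, and B news. In the light world it spends the first two on B news and A news. By Doob's maximal inequality, shortages affect $O(\sqrt T)$ epochs in expectation. Its utilities in the two worlds therefore sum to at least $12K+10K-O(\sqrt T)$.

Let $x$ and $z$ be the expected numbers of A and B news that an algorithm reviews in the first phase. Then $x+z\le K$, and both numbers agree across worlds up to $o(1)$. Up to $O(1)$, its utilities in the two worlds are at most

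$$5(x+z)+6K+(K-z)\quad\text{and}\quad 5(x+z)+3K+2(K-x)+(K-z).$$

These sum to $8(x+z)+13K\le21K$. The regret is thus at least $K/2-O(\sqrt T)$. ∎

In particular, no algorithm has sublinear regret uniformly over $\theta$.

### 4.2 Independent Users

**Theorem 1.** *Let $n=15$, $M=10$ and $k=1$. There is a constant $c_0>0$ such that the following holds for all large $T$. In each case below there is an independent prior under which every algorithm of the stated kind has, on some spread, regret at least:*

- *(a) $c_0T^{2/3}$, for informed algorithms, with $\omega=1/2$;*
- *(b) $c_0T^{7/10}$, for agnostic algorithms, with $\omega=1/2$;*
- *(c) $c_0T^{5/7}$, for agnostic algorithms, with $\omega$ taking two values in $1/2+O(T^{-3/7})$.*

Under an independent prior, we let a single user $w$ determine both the early choice of Opt and the later workload. We hide the parameter of $w$ behind an upstream user $g$, who catches nearly all fake news before they reach $w$.

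**Parameters.** In cases (a), (b) and (c), respectively, set

$$(\rho,\eta)=(1,\,T^{-1/3}),\qquad(T^{-1/10},\,T^{-1/5}),\qquad(T^{-1/7},\,T^{-1/7}).$$

Let $\delta=\rho\eta$, $K=\lfloor T/3\rfloor$ and $R=\lfloor\delta K/2\rfloor$. In each case $R$ has the order claimed in the theorem. Moreover,

$$\eta\le\rho,\qquad R\rho\delta^2\le1,\qquad\text{and, in cases (a) and (b),}\quad T\eta^2\delta^2\le1. \tag{2}$$

Define

$$p_\pm=\tfrac12\pm\delta,\qquad h=\tfrac12-\frac{\eta}{p_+},\qquad\omega_\pm=h+\frac{\eta}{p_\pm},\qquad c_\pm=\frac{\eta}{p_\pm\omega_\pm}.$$

Then $\omega_+=1/2$ and $0<\omega_--\omega_+=O(\eta\delta)$. Also $c_\pm=\Theta(\eta)$ and $1<c_-/c_+=1+O(\delta)$. These definitions ensure that

$$\omega_\pm(1-c_\pm)=h,\qquad\omega_\pm c_\pm p_\pm=\eta. \tag{3}$$

In particular $c_-p_-<c_+p_+$, so we can fix $\kappa$ with

$$c_+p_-<c_-p_-<\kappa<c_+p_+<c_-p_+. \tag{4}$$

**Users.** Let $\xi=T^{-4}$. There are twelve silent users and three others:

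$$(p_g,q_g)=(1-c,\,0),\qquad(p_w,q_w)=(p,\,\xi),\qquad(p_r,q_r)=(1,\,\xi/\kappa).$$

The prior draws $c\in\{c_+,c_-\}$ and $p\in\{p_+,p_-\}$ uniformly and independently. In case (c) it also draws $\omega\in\{\omega_+,\omega_-\}$ uniformly and independently. Otherwise $\omega=1/2$. Call $\theta$ *heavy* if $p=p_+$ and *light* if $p=p_-$.

**Spread.** Phases I, II and III last $K$, $R$ and $K$ epochs, and phase IV is the rest. There are four kinds of news. Values that are not listed are zero.

- One *bait* is born in each epoch of phase I. It is seen at once by $g$ and has value 12. Independently, with probability $\rho$, it is *slow*. A slow bait reaches $w$ and six silent users in the next epoch, and five more silent users at the start of phase IV. In between, its value is 5. Any other bait reaches all twelve silent users in the next epoch.
- Four *fillers* are born in each epoch of phase I and seen at once by $g$. They have value 6 until they reach six silent users at the start of phase II.
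- One *reference* is born in each of the first $4R$ epochs and seen at once by $r$. It reaches four silent users at the start of phase III and one more after epoch $T$. Its value is 5 in phases I–II and 1 in phases III–IV.
- Four *stream* news are born in each epoch of phase I. They reach $w$ at the start of phase III and six silent users at the start of phase IV. Their value is 7 in phases I–II and 6 in phase III.

We bound the regret averaged over the choice of slow baits, which gives the bound for some fixed spread. In case (a) every bait is slow, so the spread is deterministic and being informed adds nothing.

**Scores.** Draw all labels and responses in advance. An *A news* is a slow bait that $w$ would flag and $g$ does not. A *B news* is a flagged reference. Once these responses are seen, the odds of being fake are, respectively,

$$\frac{\omega}{1-\omega}\cdot\frac{cp}{\xi}\qquad\text{and}\qquad\frac{\omega}{1-\omega}\cdot\frac{\kappa}{\xi}.$$

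By (4), at equal value Opt prefers A news if $\theta$ is heavy and B news if $\theta$ is light.

Every news that has received a flag has score within $O(T^{-3})$ of its value. Among news that have received no flag, baits and fillers have score $o(1)$ and references have score 0. Stream news without a flag have score $7\omega=3.5+o(1)$ in phases I–II. In phase III they have a common score $\varphi=2+o(1)$.

### 4.3 Analysis

Since Opt is greedy, an algorithm might hope to beat it for some values of $\theta$. We first rule this out. Give each epoch a *price* $\lambda_t$ and each news a *worth* $y(a)$.

| Price | Phase I | Phase II | Phase III | Phase IV |
|---|---|---|---|---|
| heavy | 6 | 5 | 6 | 0 |
| light | 6 | 4 | $\varphi$ | 0 |

| Worth | Bait flagged by $g$ | A news | B news | Stream news that $w$ would flag | Other |
|---|---|---|---|---|---|
| heavy | 6 | 0 | 1 | 0 | 0 |
| light | 6 | $5-\varphi$ | 1 | $6-\varphi$ | 0 |

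A review of $a$ in epoch $t$ has *slack* $\lambda_t+y(a)-W^t(a)$. An idle epoch has slack $\lambda_t$, and a news that is never reviewed has slack $y(a)$. The total slack is

$$\Lambda=\sum_t\lambda_t+\sum_a y(a)-\sum_t\sum_{a\in S^t}W^t(a). \tag{5}$$

The first two sums do not depend on the algorithm.

Call a bait *spared* if $g$ flags it and it is not reviewed at birth. Let $X$ be the number of spared baits plus the number of reviews, in phases I–II, of news that have received no flag. Let $Z$ be the number of A news reviewed in phase II. Both are determined by the history up to the end of phase II.

**Lemma 1.** *All slacks are nonnegative, and $\Lambda\ge X/3$. Moreover, $\Lambda\ge R-Z$ if $\theta$ is heavy, and $\Lambda\ge Z$ if $\theta$ is light.*

*Proof.* We check each kind of news.

- A bait flagged by $g$ has slack $6+6-12=0$ at birth. Afterwards its score is at most 5. A spared bait therefore contributes at least 1, whether or not it is reviewed later.
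- A flagged filler has score 6 in phase I and 0 afterwards.
- An A news has $\lambda_t+y\ge5$ in phases I–III and value 0 in phase IV.
- A B news has $\lambda_t+y\ge5$ in phases I–II, and worth equal to its value afterwards.
- A flagged stream news has $\lambda_t+y=6$ in phase III and value 0 afterwards.
- A news that has received no flag has slack at least $4-7\omega\ge1/3$ in phases I–II. Its score is at most $\varphi$ in phase III and is 0 in phase IV.

This proves the first two claims.

Now consider an epoch of phase II. If $\theta$ is heavy, reviewing a B news has slack at least $5+1-5$. Reviewing a stream news has slack at least $5-7\omega\ge1$. Idling, or reviewing any other news that is not an A news, has slack at least $5-o(1)$. If $\theta$ is light, reviewing an A news has slack at least $4-\varphi\ge1$. ∎

**Lemma 2.** *For every $\theta$ in the support of the prior, the expected total slack of Opt is $O(\sqrt T)$.*

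*Proof.* A filler is flagged with probability $1/2-o(1)$. The expected numbers of A news and of B news are both $(2+o(1))R$. The expected number of stream news that $w$ would flag is $K\pm(4+o(1))R$, with the plus sign when $\theta$ is heavy. Since $R=\Omega(T^{2/3})$, Hoeffding's inequality shows that the following hold with probability $1-o(1/T)$:

1. For every $t\in[\sqrt T,K]$, at least $t$ flagged fillers are born by epoch $t$.
2. The numbers of A news and of B news lie in $[1.5R,\,2.5R]$.
3. The number of stream news that $w$ would flag is at least $K+3R$ if $\theta$ is heavy, and at most $K-3R$ if $\theta$ is light.

Since $\Lambda=O(T)$ always, we may assume these events.

In phase I, Opt reviews each bait flagged by $g$ at birth. In every other epoch $t\ge\sqrt T$ of that phase, it reviews a flagged filler. The first $\sqrt T$ epochs contribute slack $O(\sqrt T)$ and use up at most $\sqrt T\le R/2$ news.

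If $\theta$ is heavy, Opt fills phase II with A news and phase III with flagged stream news. In phase IV it reviews all remaining B news.

If $\theta$ is light, Opt fills phase II with B news. In phase III it reviews all flagged stream news, then all A news, and then unflagged stream news. In phase IV it reviews all remaining B news.

In both cases every news of positive worth is reviewed, and every epoch after the first $\sqrt T$ has slack $O(T^{-3})$. ∎

By (1), (5) and Lemma 2, every algorithm satisfies

$$\text{regret given }\theta\ \ge\ \mathbb E_\theta\Lambda-O(\sqrt T). \tag{6}$$

It remains to find two parameters that are costly to tell apart. Let $\theta_+$ have $(c,p,\omega)=(c_+,p_+,1/2)$. Let $\theta_-$ have $(c,p)=(c_-,p_-)$, with $\omega=\omega_-$ in case (c) and $\omega=1/2$ otherwise.

Let $P_\pm$ be the law of the history up to the end of phase II under $\theta_\pm$, with $q_w$ and $q_r$ replaced by 0. This replacement changes each law by $O(T^{-2})$ in total variation. It therefore changes the expectation of $X$ by $o(1)$.

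**Lemma 3.** $\mathrm{KL}(P_+\|P_-)=O\big(1+\mathbb E_{P_+}[X]/R\big)$.

*Proof.* Apply the chain rule, revealing one observation at a time. The algorithm's choices and the slowness of baits contribute nothing. For binary observations we use

$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')}.$$

Under $P_\pm$, a flagged news is fake, an unflagged reference is true, and a news verified as true is never flagged. Only the following observations remain.

1. *The response of $g$ to a new news, and the response of $w$ to an unreviewed bait that $g$ did not flag.* The flag probabilities are
$$\omega(1-c)\qquad\text{and}\qquad\frac{\omega cp}{1-\omega(1-c)}.$$
In case (c) they are the same under both laws, by (3). In cases (a) and (b) they differ by a factor $1+O(\eta\delta)$. There are $O(T)$ such observations, so by (2) they contribute $O(T\eta^2\delta^2)=O(1)$.

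2. *The response of $r$ to a reference, and the label of a reviewed stream news.* Each has mean $\omega$ and contributes $O(\eta^2\delta^2)$. There are at most $4R+X$ of them.

3. *The label of a reviewed bait or filler that has no flag.* The odds of being fake are $\omega c/(1-\omega)$ or $\omega c(1-p)/(1-\omega)$. Each is $\Theta(\eta)$ and changes by a factor $1+O(\delta)$ between the laws. Each such label contributes $O(\eta\delta^2)$, and there are at most $X$ of them.

4. *The response of $w$ to a spared bait.* It has mean $p$ and contributes $O(\delta^2)$. A bait is spared before its slowness is revealed, so the expected number of these responses is at most $\rho\,\mathbb E_{P_+}X$.

The total is $O(1)+O(\rho\delta^2)(R+\mathbb E_{P_+}X)$, and (2) gives the claim. ∎

*Proof of Theorem 1.* If $\mathbb E_{P_+}X\ge R$, Lemma 1 gives $\mathbb E_{\theta_+}\Lambda\ge R/3-o(1)$.

Otherwise Lemma 3 bounds the divergence by an absolute constant $C$. The Bretagnolle–Huber inequality [1; 9, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Taking $E=\{Z<R/2\}$ and using Lemma 1 gives

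$$\mathbb E_{\theta_+}\Lambda+\mathbb E_{\theta_-}\Lambda\ \ge\ \frac R2\Big(\frac12e^{-C}-o(1)\Big).$$

Each of $\theta_\pm$ has prior probability at least $1/8$, and $\Lambda\ge0$ for every $\theta$. Averaging (6) over the prior gives regret $\Omega(R)-O(\sqrt T)=\Omega(R)$. ∎

## 5 Our Methodology

We now prove the upper bounds. We first show that TopX with fixed parameters is stable under deleting news. We then design an algorithm that sets some news aside for learning and runs TopX, with one fixed sample, on the rest.

### 5.1 Selecting News: Fixed Users' Params

Fix a spread and a parameter $\hat\theta$. Split each epoch into *steps*: first the births, then the exposures, one at a time in a fixed order, and then $k$ review *slots*. Each exposure lowers the value of its news by one.

A *pool* $Q$ is a set of news, each carrying a belief $\hat b\in[0,1]$. The score $\hat W(a)$ is belief times value. The *ideal process* evolves a pool as follows.

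- At a birth, the news joins the pool with belief $\hat\omega$.
- When a news in the pool reaches $u$, it is flagged with probability $\hat f=\hat b\hat p_u+(1-\hat b)\hat q_u$. Its belief is updated by Bayes' rule. By convention, a response of probability zero leaves the belief unchanged.
- At a slot, the news of highest score, if any, is removed and its score is collected.

Let $V_i(Q)$ be the expected score collected from step $i$ onwards, starting from $Q$. By (1), $V_1(\emptyset)$ is the utility of Opt when the true parameter is $\hat\theta$.

**Lemma 4.** *For every step $i$, pool $Q$ and news $a\in Q$,*

$$0\le V_i(Q)-V_i(Q\setminus a)\le\hat W(a).$$

*Proof.* We use backward induction on $i$. After the last step both terms are zero. Births, and exposures of other news, preserve the claim by averaging. An exposure of $a$ preserves its expected belief and lowers its value, so the claim again follows by averaging.

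Suppose step $i$ is a slot. If the news chosen from $Q$ is not $a$, the same news is chosen from $Q\setminus a$ and the induction hypothesis applies. If $Q=\{a\}$, the difference equals $\hat W(a)$. Otherwise $a$ is chosen from $Q$, and some $a'$ with $\hat W(a')\le\hat W(a)$ is chosen from $Q\setminus a$. The difference is then

$$\hat W(a)-\hat W(a')+V_{i+1}(Q\setminus a)-V_{i+1}(Q\setminus\{a,a'\}).$$

By induction this lies in $[\hat W(a)-\hat W(a'),\,\hat W(a)]$. ∎

Applying the lemma to the chosen news shows that skipping a slot costs little:

$$V_i(Q)\le V_{i+1}(Q)+n\qquad\text{if step }i\text{ is a slot}. \tag{7}$$

### 5.2 Our Algorithm Commit

The algorithm has parameters $m\in\mathbb N$, $\epsilon\le1/(2n)$ and $\gamma\in[0,1]$. To *test* a news means to obtain its label, from the expert unless it is already known.

For each user, Commit keeps two lists of capacity $m$: responses to fake news and responses to true news. A user is *settled* once both lists are full.

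1. Test the first $m$ news at birth, and draw $\hat\omega$ from the posterior given their labels. Ignore these news afterwards.
2. *Reserve* each later news at birth for at most one user, choosing each user with probability $\epsilon$. An unreserved news is *free* and joins the pool.
3. When a news that is not known to be fake reaches an unsettled user $u$, delete it from the pool if it is there. Test it if it is reserved for $u$, or if it is free and a fresh coin of bias $\gamma$ shows heads. After a test, append the response of $u$ to the list for that label, unless that list is full.
4. When $u$ becomes settled, draw $(\hat p_u,\hat q_u)$ from the posterior given its two lists, treated as independent samples. Never redraw it.
5. In each slot, review the highest-scoring news in the pool, using the drawn parameters.

A news in the pool has been seen only by settled users, so its score is defined. The two kinds of test match the two costly sources of information in Section 4. Reservations let some fake news travel downstream, and coins search among the news that arrive there anyway.

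**Timing of tests.** Labels are available only at the end of an epoch. Commit therefore processes births and exposures in order and pauses whenever it needs the expert. It spends the current epoch on that one review and resumes in the next epoch. It applies rule 5 only in epochs in which it has caught up without needing the expert.

Its decisions are exactly those of a run in which tests are instantaneous and each test that needs the expert cancels the slots of the earliest epoch not yet cancelled or completed. We analyze that run.

**Theorem 2.** *Let the prior be independent, with $\omega\in[\omega_0,1-\omega_0]$ almost surely for a known $\omega_0>0$. With suitable parameters, the agnostic algorithm Commit has regret*

$$O\big(kn^3\omega_0^{-1}(MT)^{5/7}\big)$$

*on every spread. An informed variant has regret $O\big(kn^3\omega_0^{-1}(MT)^{2/3}\big)$. The implied constants are absolute.*

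### 5.3 Analysis

Write $N=MT$. Let $N_{\rm out}$ count the news that never join the pool, $N_{\rm test}$ the tests, and $N_{\rm fake}$ the *fake* news deleted from the pool by rule 3. The next lemma holds for any reservation rule that is independent of parameters, labels and responses.

**Lemma 5.** *The regret of Commit is at most*

$$n\,\mathbb E\big[N_{\rm out}+kN_{\rm test}+N_{\rm fake}\big]+\frac{18n^3N}{\sqrt m}.$$

*Proof.* **Drawing the sample in advance.** Given $\theta$, draw independent *tapes*: the labels of the first $m$ news, and $m$ responses for each user and each label. Draw $\hat\theta$ from the posterior given all tapes. Because the prior is independent, this posterior is the product of those in rules 1 and 4.

Given the tapes, $\theta$ and $\hat\theta$ are independent and identically distributed. Hence $\hat\theta$ has the law of $\theta$, and

$$\mathbb E V_1(\emptyset)=\mathrm{Util}(\mathrm{Opt}).$$

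The mean squared difference between $\theta$ and $\hat\theta$ in each coordinate is twice the expected posterior variance. Comparing the posterior mean with the empirical frequency bounds this by $1/(2m)$. Thus

$$\mathbb E\|\theta-\hat\theta\|_1\le(2n+1)/\sqrt m. \tag{8}$$

Give every later news a *record*, consisting of a label and one response per user. Given $\theta$, the records are independent of each other, of the tapes and of $\hat\theta$. Run Commit on the records, except that each response appended to a list is read from the corresponding tape. Use the coordinates of $\hat\theta$ as the draws in rules 1 and 4.

Whether a response is appended depends only on the label, the coins and the past. The past involves $(\hat p_u,\hat q_u)$ only after the tapes of $u$ are used up. So every response has the correct conditional law, and this construction reproduces the run of Commit.

**Estimation error.** Reveal the responses in the record of a news $a$ in order of exposure. After $j$ responses, let $b_j$ be the probability under $\theta$ that $a$ is fake, and let $f_j$ be the probability that the next response is a flag. Let $\hat b_j$ and $\hat f_j$ be the values computed with $\hat\theta$. Put

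$$e(a)=\sum_j|b_j-\hat b_j|+\sum_j|f_j-\hat f_j|.$$

This sum has at most $2n+1$ terms.

Let $P$ and $\hat P$ be two laws of a pair $(z,x)$ with $x$ binary. Write $\Delta=P-\hat P$ and $\beta=\hat P(x=1\mid z)$, where $\beta\in[0,1]$ is arbitrary if $\hat P(z)=0$. Then

$$P(z)\,|P(x=1\mid z)-\beta|=|(1-\beta)\Delta(z,1)-\beta\Delta(z,0)|\le|\Delta(z,1)|+|\Delta(z,0)|.$$

Summed over $z$, the right side is twice the total variation distance. The laws of a record under $\theta$ and $\hat\theta$ are at distance at most $\|\theta-\hat\theta\|_1$. By (8),

$$\mathbb E\,e(a)\le2(2n+1)^2/\sqrt m\le18n^2/\sqrt m. \tag{9}$$

**Telescoping.** Let $Q_i$ be the pool of Commit before step $i$. Condition on $\theta$, $\hat\theta$, the tapes and the run before step $i$. For a news in $Q_i$, nothing has been revealed about its record except its responses so far. Its conditional probabilities of being fake and of being flagged next are therefore its current $b$ and $f$.

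We bound the conditional expectation of $V_i(Q_i)-V_{i+1}(Q_{i+1})$ for each kind of step.

- *A birth.* The difference is 0 if the news joins the pool. Otherwise it is at most $n$, by Lemma 4.
- *An exposure of a news outside the pool, including one that was blocked.* The difference is 0.
- *An exposure of $a\in Q_i$ to a settled user.* By Lemma 4, both possible values of $V_{i+1}(Q_{i+1})$ lie between $V_{i+1}(Q_i\setminus a)$ and $V_{i+1}(Q_i\setminus a)+n$. The expected difference is at most $n|f-\hat f|$.
- *An exposure of $a\in Q_i$ to an unsettled user.* The news is deleted. The difference is $V_i(Q_i)-V_i(Q_i\setminus a)\le n\hat b\le nb+n|b-\hat b|$.
- *A cancelled slot.* The difference is at most $n$, by (7). There are at most $kN_{\rm test}$ such slots.
- *Any other slot.* The difference is 0 if the pool is empty. Otherwise it is the score $\hat W(a)$ of the reviewed news, which exceeds its true score by at most $n|b-\hat b|$.

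Now sum over all steps and take expectations. The differences telescope to $\mathrm{Util}(\mathrm{Opt})$. The terms $nb$ sum to $n\,\mathbb EN_{\rm fake}$, and the true scores sum to at most $\mathrm{Util}(\mathrm{Commit})$. The error terms sum to at most $n\sum_a\mathbb E\,e(a)$, which (9) bounds. ∎

*Proof of Theorem 2.* Condition on $\theta$. For a user $u$, let $L_u$ list the news, other than the first $m$, that reach $u$ in the spread, in order of exposure. This list is deterministic.

**The agnostic algorithm.** Draw in advance a coin for each member of $L_u$. Labels, reservations and coins are then independent and identically distributed along $L_u$. To define waiting times, extend the list by independent fictitious members.

A news reserved for $u$ is not reviewed before it reaches $u$. So $u$ is settled, at the latest, once $L_u$ has contained $m$ fake and $m$ true news reserved for $u$. In expectation this takes at most $2m/\omega_0$ such news and at most $2m/(\epsilon\omega_0)$ positions of $L_u$. The coins are independent of this waiting time. Therefore

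$$\mathbb EN_{\rm test}\le m+\frac{2nm}{\omega_0}\Big(1+\frac\gamma\epsilon\Big),\qquad\mathbb EN_{\rm out}\le m+n\epsilon N.$$

Next we count the fake news deleted at $u$. While the list for fake news has room, each such deletion adds an entry with probability $\gamma$. This accounts for at most $m/\gamma$ deletions in expectation.

The list for true news, while it has room, gains an entry from every true free member of $L_u$ whose coin shows heads. This holds because true news are never blocked. Each position supplies such a member with probability at least $\gamma\omega_0/2$, so the list is full after at most $2m/(\gamma\omega_0)$ positions in expectation. Hence

$$\mathbb EN_{\rm fake}\le\frac{3nm}{\gamma\omega_0}.$$

Choose

$$m=\lceil N^{4/7}\rceil,\qquad\gamma=N^{-1/7},\qquad\epsilon=\frac{N^{-2/7}}{2n}.$$

Every term in Lemma 5 is then $O(kn^3\omega_0^{-1}N^{5/7})$.

**The informed variant.** Take $m=\lceil N^{2/3}\rceil$, $\gamma=0$, $\epsilon=1/(2n)$ and $\ell=\lceil4nm/\omega_0\rceil$. A news that rule 2 would reserve for $u$ is now declared free unless it is among the first $\ell$ members of $L_u$. Then $N_{\rm out}$ and $N_{\rm test}$ are both at most $m+n\ell$.

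If $|L_u|\ge\ell$, its first $\ell$ members contain in expectation at least $2m$ news of each label reserved for $u$. By the Chernoff bound, they settle $u$ except with probability $2e^{-m/4}$. Thus

$$\mathbb EN_{\rm fake}\le n\ell+2nNe^{-m/4}=O(n\ell).$$

Lemma 5 gives regret $O(kn^3\omega_0^{-1}N^{2/3})$. ∎

## 6 Conclusions

A square-root regret guarantee does not extend to the full protocol of Tschiatschek et al. for any algorithm. In the worst case over spreads and independent priors that keep $\omega$ away from 0 and 1, the optimal exponent is $5/7$. It drops to $2/3$ when the spread is known in advance.

When $\omega$ is known exactly, we have only located the exponent in $[7/10,\,5/7]$. Our construction loses in that case because the number of blocked fake news reveals how many were missed. Our lower bounds also leave open the rate under a single smooth prior shared by all users.
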